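\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Adversarial Task Offloading without Knowing Who Leaves Next: Near-Optimal Regret under Random Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle that offloads tasks to its neighbors has to learn their delays while the neighbors come and go. We study this problem over $T$ periods with $N$ service vehicles, each present during one interval and at most $K$ at a time. The delays are bounded and do not react to the offloading decisions, but they need not be stationary or independent. The benchmark is the best ranking of the vehicles in hindsight. Existing methods have regret $\tilde O(\sqrt{KNT})$, and the factor $\sqrt K$ is unavoidable if departures are arbitrary. We show that it disappears when departures are random, although the learner is told neither their order nor their law. If the contact durations are i.i.d.\ with any unknown distribution, and the delays do not anticipate future departures, a polynomial-time algorithm has regret $\tilde O(\sqrt{NT})$. If departures may depend on the delays, but no vehicle leaves with more than $\Gamma$ times the uniform probability, the algorithm tuned to $\Gamma$ has regret $\tilde O(\sqrt{\Gamma NT})$. For $T\ge\Gamma N$ and $\Gamma\le N/2$, both rates are optimal up to polylogarithmic factors, which are large. The algorithm invents a random departure order and acts as if it were the true one. The main step is a decoupling argument, which shows that the invented order serves as well as the true order.
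\end{abstract}

\section{Introduction}
In vehicular edge computing (VEC), a task vehicle (TaV) hands its computation to nearby service vehicles (SeVs). Polling the SeVs for their channel states and workloads is expensive. Sun \emph{et al.} \cite{sun} therefore let the TaV learn from the delays of its own tasks, as in a multi-armed bandit (MAB) problem whose arms appear and disappear. Their analysis assumes that the delay per bit of each SeV is i.i.d.\ over time. They propose the adversarial formulation, which drops this assumption, as future work. In their system the mobility model is unknown, and so are the future candidate SeVs.

We ask how much regret it costs to drop the i.i.d.\ assumption in such a system. The genie of \cite{sun} ranks the SeVs by mean delay and uses the best one present. Its adversarial counterpart is the best ranking in hindsight \cite{kns}. Suppose that the TaV meets $N$ SeVs in $T$ periods, at most $K$ at a time. With i.i.d.\ delays, regret $\tilde O(\sqrt{NT})$ is attainable \cite{kns}. With adversarial delays, the best bound that we know of is $\tilde O(\sqrt{KNT})$, obtained by restarting Exp3 \cite{auer} whenever the candidate set changes. Here and below, $\tilde O$ hides powers of $\ln(NT)$.

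The gap matters in dense traffic. If a contact lasts about $Y$ periods, then $N\approx KT/Y$, and the two bounds give excess delays per task of $\sqrt{K/Y}$ and $K/\sqrt Y$. Up to logarithms, the first is small once contacts are longer than $K$ periods. The second needs $K^2$ periods.

The difficulty comes from departures. The benchmark can put first the SeV that is about to leave, use it while it happens to be fast, and bear no later cost. An adversary that always removes the currently best SeV therefore forces regret of order $\sqrt{KNT}$. When departures are random, the benchmark still knows who leaves next, and the TaV still does not. We prove that this advantage is then worth only logarithmic factors. The contributions are as follows. Throughout, delays are bounded and do not react to the TaV's decisions.

1) We design the guessed-order task offloading (GOTO) algorithm. Suppose that contact durations are i.i.d.\ with an arbitrary unknown law, that arrivals are fixed in advance, and that delays do not anticipate departures. Then GOTO has regret $\tilde O(\sqrt{NT})$ (Theorem \ref{thA}). This is the rate for competing with the best \emph{single} SeV among $N$ that never move.

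2) We also let departures depend on the delays, provided that each of $k$ present SeVs is the one to leave with probability at most $\Gamma/k$. The regret is then $\tilde O(\sqrt{\Gamma NT})$ (Theorem \ref{thB}). The case $\Gamma=K$ is unrestricted mobility. Thus the regret depends on how well departures can be targeted, and not on the number of neighbors.

3) Both results follow from one theorem on probabilistic departure forecasts (Theorem \ref{thmain}), which holds for every sequence of input sizes. With one parameter tuned to that sequence, the bounds match lower bounds up to logarithmic factors for $1\le\Gamma\le N/2$ (Theorem \ref{thlow}).

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm, Section V states its guarantees, and Section VI concludes. The longer proofs are in the appendices. The results concern rates, and no simulations are reported.

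\section{Related Work}
\subsection{Task Offloading and Changing Action Sets}
The ALTO algorithm of \cite{sun} combines opportunistic bandits \cite{wu} with volatile arms, for i.i.d.\ delays. Mortal bandits \cite{mortal} have random lifetimes, and also assume stochastic rewards. Cho and Xiao \cite{cho} adapt adversarial bandit methods to changing candidates and task sizes.

Ranking regret was introduced for sleeping bandits by Kleinberg \emph{et al.} \cite{kns}. Their approach runs Exp4 over all rankings, which gives $O(\sqrt{KNT\ln N})$ here. For general availability patterns, efficient no-regret learning is as hard as learning DNF formulas \cite{ks}. Better guarantees are known when the candidate set is redrawn independently in every period \cite{saha,sz}, which rules out vehicles that leave for good. Per-action regret \cite{nm} is a different benchmark.

The closest work is that of Shayestehmanesh \emph{et al.} \cite{dying} on dying experts. It assumes full information and no arrivals, and finds a logarithmic gap between known and adversarially chosen departure orders. We are not aware of an earlier bandit bound that improves polynomially on $\sqrt{KNT}$ under either of our mobility models.

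\subsection{Techniques}
The inner learner of GOTO is fixed share with implicit exploration \cite{auer,neu}. Returning to recently useful arms is the idea of long-term memory \cite{bw}, which is studied for sparse bandit losses in \cite{zheng}. Randomized tests on many time scales appear in \cite{weiluo,zhang}, and \cite{zhang} accumulates observable credit from dyadic intervals against an oblivious adversary.

Acting on a simulated future is known as random playout \cite{rss}, and our Model B is a smoothed adversary in the spirit of \cite{hrs}. Our comparison of the true and the guessed order uses three known devices. They are a decoupling inequality for maxima \cite{hit}, an online rule for picking a winner \cite{aafl}, and the geometric convergence of greedy covering \cite{nwf}. We prove the versions that we need.

\section{System Model and Problem Formulation}
\subsection{Task Offloading Procedure}
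There are $T\ge2$ periods and at most $N$ SeVs, indexed in order of arrival. SeV $n$ arrives at an integer time $t_n\ge1$ and leaves at time $t_n+Y_n$, where $Y_n\in(0,\infty]$. The candidate set is
\[
\cN(t)=\{n: t_n\le t<t_n+Y_n\}.
\]
A vehicle that comes back counts as a new SeV. The arrivals and departures up to time $T$ are called \emph{events}, and simultaneous events are listed in some order. An \emph{epoch} is a maximal run of periods with the same candidate set. At most $2N$ epochs have a nonempty candidate set.

The input sizes $x_1,\dots,x_T>0$ form a fixed sequence. In period $t$ the TaV sees $x_t$ and $\cN(t)$, chooses $a_t\in\cN(t)$, and observes only $d(t,a_t)$, where
\[
d(t,n)=x_t\,u(t,n),\qquad u(t,n)\in[0,1].
\]
As in \cite{sun}, $u(t,n)$ is the bit offloading delay, here normalized by its upper bound. Periods with $\cN(t)=\emptyset$ are left out of all delay sums.

\subsection{Mobility Models}
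The \emph{environment} consists of the events and the bit delays. It is a random process that is independent of the TaV's coins and is not affected by its decisions. We consider two classes of environments.

\textbf{Model A (i.i.d.\ contact durations):} The $Y_n$ are i.i.d.\ with an arbitrary law. The arrival times are arbitrary functions of a random seed that is independent of the $Y_n$. The vector $u(t,\cdot)$ is an arbitrary function of the seed and of $\cN(1),\dots,\cN(t)$.

\textbf{Model B ($\Gamma$-smooth departures):} Events and delays are generated sequentially in any way, subject to one condition with parameter $\Gamma\ge1$. Whenever a departure occurs while $k$ SeVs are present, each of them is the one that leaves with probability at most $\Gamma/k$. This probability is conditional on the time of the departure and on all earlier events and delays.

Model A allows any dependence of the departure rate on the age of a contact, but the delays may not reveal who will leave. Model B lets them do so, up to the factor $\Gamma$.

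\subsection{Problem Formulation}
The TaV wants to minimize $\E\sum_t d(t,a_t)$. It knows $T$, the bound $N$, and which of the two models applies. It does not know the future events, the law of the $Y_n$, or the mechanism behind the delays.

\section{Guessed-Order Task Offloading Algorithm}
GOTO has one tuning parameter $\lambda>0$. We measure input sizes and delays in units of $\lambda$, so that $\lambda=1$ in this section. The remaining parameters are
\begin{gather*}
\ell=\lceil\log_2(NT)\rceil+2,\quad L=100\ell,\quad J=32\ell^7+1,\quad m=4000J\ell^3L^3,\quad M=m\ell,\\
\eta=\sqrt{L/M},\quad h=8\sqrt{ML},\quad H=22\ell h,\quad \kappa=\frac{h}{8\ell L},\quad q_k=\frac{2^{-k}}{4M}.
\end{gather*}

\subsection{Guessing the Departure Order}\label{guess}
A \emph{forecast} is a probability distribution $\nu_t$ on $\cN(t)$. It is fixed at the start of each epoch and is not affected by offloading decisions. Let $o_t(n)$ be the rank of $n$ in $\cN(t)$ by arrival, with the newest SeV ranked first, and put
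\[
\omega_t(n)=\nu_t(n)+1/o_t(n).
\]
When SeV $n$ arrives, the TaV draws for it an independent \emph{ticket} $\xi_n\sim\mathrm{Exp}(1)$. The \emph{guessed order} sorts $\cN(t)$ by increasing $\xi_n/\omega_t(n)$. The \emph{prior} $\pi_t$ gives the $j$th SeV in this order a probability proportional to $1/j$.

In Model B, $\nu_t$ is uniform. In Model A, it is computed from older contacts. When an SeV has left, the TaV records its duration as the number of periods in which it was a candidate, minus an independent uniform variable on $(0,1)$. At the first period $t$ of an epoch, number the candidates $j=1,\dots,k$ from the oldest. Let $\alpha_1\ge\dots\ge\alpha_k$ be their ages $t-t_n$, and put $j'=\lceil j/2\rceil$.

The \emph{donors} of $j$ are the first $j'$ SeVs, in order of arrival, whose duration exceeds $\alpha_j$. For $z\ge0$, let $\hat F_j(z)$ be the fraction of these donors with duration at most $\min\{\alpha_j+z,\alpha_{j'}\}$. The TaV can compute it, because all donors arrived no later than candidate $j'$. For each power of two $r\le2N$, set
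\begin{equation}\label{eqg}
g_{r,j}=2\max\Big\{\hat F_j(z): z\ge0,\ \sum_{i}\hat F_i(z)\le22r\ell^2\Big\}+\frac{22r\ell}{j}.
\end{equation}
The forecast is $\nu_t(j)\propto\sum_r g_{r,j}/r$.

\subsection{Learning with Members and Scouts}
A period is \emph{skipped} if $\cN(t)=\emptyset$ or $x_t>1$. Its task goes to any available SeV, and nothing is learned from it. From now on, an \emph{interval} is a run of consecutive unskipped periods.

Let $V_t$ be the sum of $x_s^2$ over the unskipped periods $s<t$. For $k=0,\dots,\ell-1$, a \emph{window} of level $k$ is a maximal interval within one epoch on which $\lfloor2^kV_t\rfloor$ is constant. Windows of level $0$ are called \emph{blocks}. The windows form a forest in which each has at most two children.

Each window draws $m$ \emph{members} and $m$ \emph{scouts}. The members of the current windows fill $M$ slots, $m$ per level, and a bandit algorithm on these slots serves most tasks. A scout is only compared with that algorithm, by occasional trials. If it wins clearly, it is \emph{promoted}, which means that it is appended to a log.

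Members and scouts are drawn from the following distribution $y_t$. With probability $1/2$, draw from $\pi_t$. Otherwise take the $j$th most recent log entry, with probability proportional to $1/j$. If the log is empty or that SeV has left, draw from $\pi_t$ instead.

\begin{algorithm}[h]
\caption{GOTO, in an unskipped period $t$. Initially $p$ is uniform on the $M$ slots and the log is empty.}
\begin{algorithmic}[1]
\State For each window that has just ended, promote its active scouts with score at least $8h$. Let $\tau_t$ be the total number promoted.
\State For each window that starts now, in order of increasing level, draw $m$ members and $m$ scouts i.i.d.\ from $y_t$. New scouts are active and have score $0$.
\State Draw a slot $i_t\sim p_t$. Independently draw one mode: \emph{learn} with probability $1/2$; for each current scout of level $k$, its \emph{trial} and its \emph{reference} with probability $q_k$ each; \emph{idle} otherwise.
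\State If the mode belongs to a scout of level $k$, and that scout is inactive or $x_t>2^{-k}/h$, change the mode to idle.
\State In a trial, offload to the scout. Otherwise offload to the member in slot $i_t$. Observe the delay $d$.
\State In learn mode put $f_t(i_t)=1-\eta d/(p_t(i_t)/2+\eta x_t)$. In all other cases put $f_t(i)=1$. With $Z_t=\sum_ip_t(i)f_t(i)$, the next distribution is $(1-1/T)\,p_t(i)f_t(i)/Z_t+1/(MT)$.
\State Add $\zeta_t+\kappa\tau_t$ to the score of each active scout. For a scout of level $k$, $\zeta_t=d/q_k$ in its reference mode, $\zeta_t=-d/q_k$ in its trial mode, and $\zeta_t=0$ otherwise.
\State Make every scout with score below $-H$ inactive.
\end{algorithmic}
\end{algorithm}

The trial and reference modes have total probability at most $1/\ell\le1/2$, so Line 3 is well defined. The term $\kappa\tau_t$ in Line 7 protects the log. Each promotion pushes the older entries back, and in exchange makes it easier for them to be promoted again.

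\subsection{Complexity and Signaling Overhead}
A period takes $O(M)=\tilde O(1)$ arithmetic operations and random draws. An epoch takes one sort of the candidates and, in Model A, a forecast computation that is polynomial in $N$ and $\ell$. The TaV uses only the candidate sets and the sizes and delays of its own tasks. It needs no message that ALTO does not need.

\section{Performance Analysis}
\subsection{Definition of Learning Regret}
For a ranking $\sigma$ of the SeVs, let $\sigma(t)$ be the highest-ranked element of $\cN(t)$. The learning regret is
\[
R_T=\E\Big[\sum_td(t,a_t)-\min_\sigma\sum_td(t,\sigma(t))\Big].
\]
The minimum is inside the expectation, so the benchmark knows all departures and all delays. With i.i.d.\ bit delays, $R_T$ is at least the regret considered in \cite{sun}. The input sizes enter our bounds through
\[
\Psi(z)=\inf_{\lambda>0}\Big\{z\lambda+\sum_{t=1}^T\min\{x_t,x_t^2/\lambda\}\Big\}.
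\]
We have $\Psi(z)\le2\sqrt{z\sum_tx_t^2}$, and $\Psi(cz)\le c\Psi(z)$ for $c\ge1$. For unit inputs, $\Psi(z)=\min\{T,2\sqrt{zT}\}$.

\subsection{Regret Analysis under a Valid Forecast}
We regard the forecast as part of the environment. Let $(\cE_t)$ be a filtration of the environment such that $\cE_t$ determines the events, bit delays and forecasts up to time $t$.

\begin{definition}
The forecast is \emph{$\Gamma$-valid}, for $\Gamma\ge1$, if there is a set $\cG$ of environment outcomes with $\Prb(\cG)\ge1-1/T$ such that, almost surely, for all $t$, all integers $r\ge1$ and all $n\in\cN(t)$,
\[
\Prb\big(\cG,\ \text{the departure of $n$ is among the next $r$ events after time $t$}\mid\cE_t\big)\le\Gamma r\,\nu_t(n).
\]
\end{definition}

A valid forecast need not identify anyone. For example, if the SeV that leaves is always uniformly random, then the uniform forecast is $2$-valid.

The analysis passes through an intermediate benchmark. A \emph{track} $g$ consists of an SeV $n_g$, an interval $I_g$ and a fee $Q_g>0$. A \emph{plan} is a family of tracks, together with an assignment of a track $g$ to each unskipped period $t$, such that $t\in I_g$ and $n_g\in\cN(t)$. Let $D$ be the total delay of the plan, $S$ the number of times that it changes track, and $Q=\sum_gQ_g$. The plan is \emph{affordable} if every period lies in at most $J$ of the intervals $I_g$, and $\pi_t(n_g)\ge1/Q_g$ whenever $g$ is assigned to $t$.

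Put $\gamma=2H$ and $V=\sum_{t:x_t\le1}x_t^2$. Let $\OPT$ be the least total delay of a ranking over the unskipped periods. In the next two lemmas $\lambda=1$.

\begin{lemma}\label{lemtrack}
Fix the environment, the tickets and an affordable plan. The expected delay of GOTO over the unskipped periods is at most
$D+\gamma\,(S+2N+V+Q/J)$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

So the fee for finding an SeV is paid once per track, however often the plan returns to it. The best ranking itself need not have small fees, because it uses the SeVs that really leave soon, and these can be anywhere in the guessed order. The next lemma is the main step. It finds a plan with small fees that uses other SeVs and does nearly as well in expectation.

\begin{lemma}\label{lemghost}
Suppose that the forecast is $\Gamma$-valid. There is a random plan, independent of the coins of Algorithm 1, that is affordable with probability at least $1-1/T$ and satisfies
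\[
Q\le32J^2\ell^2\,\Gamma N,\qquad \E[D+\gamma S]\le\E[\OPT]+163\gamma\ell^6N.
\]
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\begin{theorem}\label{thmain}
There is an absolute constant $C$ such that, for every $\Gamma$-valid forecast and every $\lambda>0$, GOTO satisfies
\[
R_T\le C\ell^{18}\Big(\Gamma N\lambda+\sum_{t=1}^T\min\{x_t,x_t^2/\lambda\}\Big).
\]
\end{theorem}
\begin{proof}
By scaling, take $\lambda=1$. Skipped periods add at most $\sum_{x_t>1}x_t$ to the regret. Condition on the environment, the tickets and the plan of Lemma \ref{lemghost}. If the plan is affordable, apply Lemma \ref{lemtrack}. Otherwise bound the delay of the unskipped periods by $T$. This gives
\[
R_T\le\sum_{x_t>1}x_t+1+163\gamma\ell^6N+\gamma\big(2N+V+32J\ell^2\Gamma N\big).
\]
Finally, $J=O(\ell^7)$ and $\gamma=O(\ell^{17/2})$.
\end{proof}

\subsection{Regret Analysis under Unknown Mobility}
\begin{lemma}\label{lemiid}
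In Model A, the forecast of Section \ref{guess} is $132\ell^3$-valid, for every law of the contact durations. Here departures are ordered by their recorded times.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{theorem}\label{thA}
In Model A with $x_t\le1$, GOTO with $\lambda=\sqrt{T/N}$ has $R_T=\tilde O(\sqrt{NT})$. For any input sequence, a choice of $\lambda$ that depends only on $N$ and that sequence gives $R_T=\tilde O(\Psi(N))$. The hidden factors do not depend on the law of the durations.
\end{theorem}
\begin{proof}Combine Theorem \ref{thmain} and Lemma \ref{lemiid}.\end{proof}

\begin{theorem}\label{thB}
In Model B with $x_t\le1$, GOTO with $\lambda=\sqrt{T/(\Gamma N)}$ has $R_T=\tilde O(\sqrt{\Gamma NT})$. For any input sequence, a choice of $\lambda$ that depends only on $\Gamma N$ and that sequence gives $R_T=\tilde O(\Psi(\Gamma N))$.
\end{theorem}
\begin{proof}
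Let $\cE_t$ be generated by the events and delays up to time $t$, and let $k=|\cN(t)|$. If $r\le k/2$, at least $k/2$ SeVs are present before each of the next $r$ events. A given SeV therefore leaves in one of them with conditional probability at most $2\Gamma r/k$. If $r>k/2$, this bound exceeds one. So the uniform forecast is $2\Gamma$-valid, and Theorem \ref{thmain} applies.
\end{proof}

\subsection{Regret Lower Bound}
\begin{theorem}\label{thlow}
Fix an input sequence and any algorithm, which may know that sequence.

(1) If $N\ge2$, some environment that belongs to Model A, and to Model B with $\Gamma=1$, has $R_T\ge\Psi(N)/64$.

(2) Let $\Gamma\ge2$ be an integer, $K$ a multiple of $\Gamma$, and $N\ge2K$. Some environment of Model B with $K$ candidates in every period has $R_T\ge\Psi(\Gamma N)/128$.
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Up to logarithmic factors, the minimax regret is therefore $\Psi(N)$ in Model A, and $\Psi(\Gamma N)$ in Model B for $1\le\Gamma\le N/2$. With $\Gamma=K$ and unit inputs, part (2) gives $\Omega(\min\{T,\sqrt{KNT}\})$. Some restriction on departures is thus necessary for Theorem \ref{thA}.

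\begin{remark}
We have not optimized the constants or the powers of $\ell$. The bounds improve on restarting only when $K/\Gamma$ exceeds a large power of $\ln(NT)$. They determine the polynomial order of the regret, and are not a claim about present traffic densities.
\end{remark}

\section{Conclusions}
We have determined, up to logarithmic factors, the minimax ranking regret of adversarial task offloading under two models of unknown random mobility. With i.i.d.\ contact durations and non-anticipating delays, it has the order $\sqrt{NT}$ that is familiar from i.i.d.\ delays. Departures that can be targeted by a factor $\Gamma$ raise it by $\sqrt\Gamma$. Two questions remain open here. One is to reduce the logarithmic factors to a practical size. The other is to handle delays that react to the TaV's decisions, as they do when several TaVs compete.

\appendices
\section{Proof of Lemma \ref{lemtrack}}
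The windows, delays, priors and plan are deterministic in this appendix. Let $d_t(i)$ be the delay of the member in slot $i$, and let $\bar d_t=\sum_ip_t(i)d_t(i)$. Write $\E_t$ for expectation given everything before Line 3 of period $t$. For an interval $I$, put
\[
d(I,n)=\sum_{t\in I}d(t,n),\qquad \tau(I)=\sum_{t\in I}\tau_t,\qquad
\Phi(I,n)=\sum_{t\in I}\bar d_t+\kappa\tau(I)-d(I,n).
\]
Let $\tau$ be the total number of promotions. A \emph{stretch} is a maximal interval within one block on which the plan uses one track. There are at most $2N+V$ blocks and at most $S+2N+V$ stretches.

Since $\ell\ge3$, we have $\ln M\le14\ell$ and $\ln T\le\ell$. Hence $e^L\ge8M^4T^3$.

\subsection{Five Likely Properties}
\emph{(P1) For every interval $I$ within a block and every slot $i$, $\sum_{t\in I}(\bar d_t-d_t(i))\le h$.}

Slot $i$ is drawn in learn mode with probability $p_t(i)/2$. As $0\le d_t(i)\le x_t$, Line 6 gives
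\[
\E_tZ_t\le1-\eta\bar d_t+2M\eta^2x_t^2,\qquad \E_t[1/f_t(i)]\le1+\eta d_t(i).
\]
Also $\sum_Ix_t^2\le2$. By Markov's inequality, each of
\[
\sum_I\ln Z_t\le-\eta\sum_I\bar d_t+4M\eta^2+L,\qquad -\sum_I\ln f_t(i)\le\eta\sum_Id_t(i)+L
\]
fails with probability at most $e^{-L}$. All slot probabilities lie in $[1/(MT),1]$, so the update implies $\sum_I\ln(f_t(i)/Z_t)\le\ln(MT)+2\le L$. Adding the three inequalities bounds the sum in (P1) by $7L/\eta\le h$.

\emph{(P2) Let $n$ be a scout of $W$, and $I$ a prefix of $W$ in all of whose periods its score was updated. Its score after $I$ is within $3h$ of $\Phi(I,n)$.}

Let $k$ be the level of $W$. The sum of $x_t^2$ over $W$ without its last period is less than $2^{-k}$. So the periods with $x_t>2^{-k}/h$ have total input at most $h+1\le2h$. The other periods have $\sum x_t^2\le2\cdot2^{-k}$, and in them
\[
\E_t\zeta_t=\bar d_t-d(t,n),\qquad |\zeta_t|\le4M/h\le h,\qquad \sum\E_t\zeta_t^2\le\sum 2x_t^2/q_k\le16M.
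\]
Take $\theta=\sqrt{L/M}/4$. Then $|\theta\zeta_t|\le1$, so $\E_te^{\pm\theta\zeta_t}\le\exp(\pm\theta\E_t\zeta_t+\theta^2\E_t\zeta_t^2)$. By the maximal inequality for nonnegative supermartingales, all partial sums of $\zeta_t-\E_t\zeta_t$ are at most $L/\theta+16M\theta=h$ in absolute value, except with probability $2e^{-L}$.

For the next two properties, sort the $2m$ draws of a window $W$ by increasing $d(W,\cdot)$, breaking ties at random. Let $G_W$ be the number of scouts before the first member. The draws are i.i.d. Given the past and the sorted values, the positions of the members therefore form a uniformly random $m$-subset. Under this conditioning, $\Prb(G_W=0)=1/2$ and $\Prb(G_W\ge j)\le2^{-j}$.

\emph{(P3) $G_W\le2L$ for every window $W$.} Each instance fails with probability at most $e^{-L}$.

Say that $W$ \emph{beats} SeV $n$ if one of its $2m$ draws has $d(W,\cdot)\le d(W,n)-3h$.

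\emph{(P4) Let $n$ be a member of $W$ or of an ancestor of $W$, and fix a level deeper than that of $W$. Let $\mathcal B$ be the set of descendants of $W$ at this level that beat $n$. Then}
\[
\sum_{W'\in\mathcal B}G_{W'}\le4\,|\{W'\in\mathcal B:G_{W'}=0\}|+6L.
\]

Indeed, the sorted values determine whether $W'$ beats $n$. Given these values and the past, $\E[1.2^{G_{W'}}]\le5/4$, and so $\E[1.2^{G_{W'}}2^{-\mathbf 1\{G_{W'}=0\}}]\le1$. The product of these factors over $\mathcal B$ thus has mean at most one. By Markov's inequality, and since $\ln2\le4\ln1.2$ and $1\le6\ln1.2$, each instance fails with probability at most $e^{-L}$.

For a window $W$ inside a stretch of track $g$, let $y_W=y_t(n_g)$, where $t$ is the first period of $W$. Affordability gives $y_W\ge1/(2Q_g)$.

\emph{(P5) For every such window, if $my_W\ge L$, then $n_g$ is a member of $W$.} Each instance fails with probability at most $e^{-L}$.

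There are at most $\ell T$ windows. Let $\Omega$ be the set of outcomes on which (P1)--(P5) all hold. A union bound gives $\Prb(\Omega^c)\le7M^2T^2e^{-L}\le1/(M^2T)$.

\subsection{The Members Pay for the Promotions}
We claim that on $\Omega$, for every window $W$ and every member $n$ of $W$ or of an ancestor,
\begin{equation}\label{eqkey}
\Phi(W,n)\le2h.
\end{equation}
First note what \eqref{eqkey} implies for $W$. A promoted scout $n'$ of $W$ has $\Phi(W,n')\ge5h$ by (P2), so $d(W,n')\le d(W,n)-3h$ for all such $n$. Hence $W$ promotes at most $G_W$ scouts, and it promotes none unless it beats every such $n$.

We prove \eqref{eqkey} by induction on the last period of $W$. The promotions counted in $\tau(W)$ come from windows that end earlier than $W$. At most $\ell$ of these end just before $W$, and they contribute at most $2L\ell$ by (P3). The others are descendants of $W$.

For each deeper level, count the descendants $W'$ that beat $n$ and have $G_{W'}=0$. Let $b$ be the largest count, with $b=0$ if there is no deeper level. By (P4) and the induction hypothesis, $\tau(W)\le4\ell b+8\ell L$. Thus $\kappa\tau(W)\le(b+1)h$.

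The $b$ counted windows are disjoint, and each has a member that is faster than $n$ by at least $3h$. By (P1), the sum of $\bar d_t-d(t,n)$ is at most $-2h$ on each of them. It is at most $h$ on each of the at most $b+1$ remaining intervals of $W$. Therefore $\Phi(W,n)\le(b+1)h-2bh+(b+1)h=2h$.

\subsection{Heavy Windows}
Consider a stretch $I$ of track $g$. Call a window $W\subseteq I$ \emph{heavy} if $\Phi(W,n_g)\ge11h$. Call it \emph{critical} if it is heavy and has no heavy descendant. We work on $\Omega$ in this subsection.

A window of the deepest level has total input at most $\sqrt{T2^{1-\ell}}+1\le2$. It has promotions only in its first period, and at most $2L\ell$ of them. So $\Phi(\cdot,n_g)<11h$ on each of its subintervals. Any interval within a block splits into at most $2\ell$ pieces, each of which is a window or a subinterval of a deepest window. Hence a subinterval of $I$ that contains no heavy window has $\Phi(\cdot,n_g)\le22\ell h=H$.

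Critical windows are disjoint. Each has $\Phi(\cdot,n_g)\le22h\le H$, since its children are not heavy. The gaps between them contain no heavy window. Let $U$ be the total number of critical windows, and let $\Phi_{\rm tot}=\sum_t\bar d_t+\kappa\tau-D$. Summing over the stretches gives
\begin{equation}\label{eqphi}
\Phi_{\rm tot}\le H(S+2N+V)+2HU\quad\text{on }\Omega.
\end{equation}

Let $W$ be critical. By \eqref{eqkey}, $n_g$ is not a member of $W$, so $my_W<L$ by (P5). Every proper suffix of $W$ has $\Phi(\cdot,n_g)\le H$, so every nonempty prefix has $\Phi(\cdot,n_g)\ge11h-H$. By (P2), if $n_g$ is a scout of $W$, it stays active and ends with score at least $8h$. It is then promoted in the next unskipped period, if there is one.

\subsection{Counting Critical Windows}
The probabilities in Line 3 do not depend on the scouts of $W$. Until $W$ has ended, the observations in their modes affect only their own scores. Given the history before the draws at the start of $W$, these scouts are therefore independent of $(\bar d_t,\tau_t)_{t\in W}$, and so of whether $W$ is critical. SeV $n_g$ is a scout with conditional probability
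\[
P_W=1-(1-y_W)^m\ge\frac{my_W}{1+my_W}.
\]
Consequently
\[
\E U=\E\sum_W\frac{\mathbf 1\{W\text{ is critical and }n_g\text{ is a scout of }W\}}{P_W}.
\]
Always $1/P_W\le1/y_W\le2Q$, so $\Omega^c$ contributes at most $2Q\ell T\,\Prb(\Omega^c)\le Q/m$. On $\Omega$, each nonzero term is at most $2L/(my_W)$.

On $\Omega$, fix a track $g$ and a level, and let $W_1,W_2,\dots$ be the windows with nonzero terms, in time order. We have $1/y_{W_1}\le2Q_g$. For $i\ge2$, SeV $n_g$ entered the log just after $W_{i-1}$. The log has at most $MT$ entries, and $1+\ln(MT)\le L$. So
\[
1/y_{W_i}\le2L\,\tau\big((\max W_{i-1},\min W_i]\big).
\]
These intervals are disjoint subsets of $I_g$. Summing over levels and tracks gives $\sum1/y_W\le2\ell(Q+LJ\tau)$. Therefore $\E U\le5L\ell(Q+LJ\,\E\tau)/m$, and the choice of $m$ yields
\begin{equation}\label{eqU}
2H\,\E U\le\tfrac{\kappa}{2}\,(\E\tau+Q/J).
\end{equation}

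\subsection{The Cost of the Trials}
In each period, $\E_td(t,a_t)=\bar d_t-\sum q_k\E_t\zeta_t$, where the sum is over the active scouts. A scout of $W$ ends with score at least $-H-h$, so its increments satisfy $-\sum_t\zeta_t\le H+h+\kappa\tau(W)$. A block has at most $2^k$ windows of level $k$, and $mq_k=2^{-k}/(4\ell)$. Hence
\begin{equation}\label{eqtrial}
\E\sum_t\big(d(t,a_t)-\bar d_t\big)\le\tfrac H2(2N+V)+\tfrac\kappa2\,\E\tau.
\end{equation}
Always $\Phi_{\rm tot}\le T+\kappa MT$, so $\Omega^c$ contributes at most $H$ to $\E\Phi_{\rm tot}$. Now use $\sum_t\bar d_t-D=\Phi_{\rm tot}-\kappa\tau$ together with \eqref{eqphi}, \eqref{eqU} and \eqref{eqtrial}. The terms in $\E\tau$ cancel, and we obtain
\[
\E\sum_td(t,a_t)-D\le2H(S+2N+V+Q/J).
\]
This proves Lemma \ref{lemtrack}.

\section{Proof of Lemma \ref{lemghost}}
If $X$ is a sum of independent indicators with mean $\mu$, then $\E e^{X}\le e^{2\mu}$ and $\E e^{-X}\le e^{-\mu/2}$. Hence
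\begin{equation}\label{eqch}
\max\big\{\Prb(X\ge2\mu+2\ell),\ \Prb(X\le\mu/2-2\ell)\big\}\le e^{-2\ell}\le\frac1{16N^2T^2}.
\end{equation}
We also need a rule for picking a winner online, in the spirit of \cite{aafl}.

\begin{lemma}\label{lempick}
Let $0=A_0(n)\le\dots\le A_T(n)\le T$, for $n=1,\dots,N$, be fixed sequences. There is a randomized rule that sees $A_t(\cdot)$ at time $t$, picks at most one index $n$ at some time $s$, and satisfies
\[
\E[A_T(n)-A_{s-1}(n)]\ge\frac{\max_{n'}A_T(n')-1}{8\ell^4}.
\]
The difference on the left is zero if nothing is picked.
\end{lemma}
\begin{proof}
Draw $a,b\in\{0,\dots,\ell-1\}$ and $i\in\{1,\dots,\ell-1\}$ uniformly and independently, and then $j$ uniformly from $\{1,\dots,2^b\}$. Put $\theta=2^a/\ell$. Pick the $j$th sequence to reach $i\theta$, at the time when it does so, with ties broken by index.

We may assume that $A^*=\max_nA_T(n)\ge1$. For one value of $a$ we have $2^a\le A^*<2^{a+1}$. For this value let $Z_i=|\{n:A_T(n)\ge i\theta\}|$. Since $Z_\ell\ge1$ and $Z_1<2^{\ell-1}$, some $i$ has $Z_{i+1}\ge Z_i/2$. Some $b$ then has $Z_i\le2^b<2Z_i$. This triple is drawn with probability at least $\ell^{-3}$. Given the triple, with probability at least $1/4$ the rule picks a sequence that reaches $(i+1)\theta$. The gain is then at least $\theta\ge A^*/(2\ell)$.
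\end{proof}

\subsection{Structure of a Ranking}
Number the events from $1$, and let $c(t)$ be the number of events up to time $t$. Let $\iota_n$ and $\delta_n$ be the numbers of the arrival and the departure of SeV $n$, with $\delta_n=\infty$ if it has not left by time $T$. Then $n\in\cN(t)$ exactly when $c(t)\in[\iota_n,\delta_n)$.

A \emph{node} is an integer interval $v=[j2^k,(j+1)2^k)$ with $1\le j2^k\le2N$. There are at most $\ell$ node sizes. The nodes of one size are disjoint and have total size at most $2N$. Let $\cM_v$ be the set of SeVs $n$ such that $[\iota_n,\delta_n)$ contains $v$ but does not contain the dyadic interval of size $2|v|$ around $v$.

Suppose that $c(t)\in v$ and $n\in\cM_v$. The larger interval then contains $\iota_n-1$ or $\delta_n$. Since $o_t(n)\le c(t)-\iota_n+1$, it follows that
\begin{equation}\label{eqalt}
o_t(n)\le2|v|,\quad\text{or the departure of $n$ is among the next $2|v|$ events after time $t$.}
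\end{equation}

Fix a ranking. To an epoch with counter $c$, in which the ranking uses SeV $n$, attach the largest dyadic interval $v$ with $c\in v\subseteq[\iota_n,\delta_n)$. It does not contain $0$, so it is a node, and $n\in\cM_v$. If two epochs are attached to the same node, both of their SeVs are present in both epochs, and so they are the same SeV. Thus \emph{a ranking uses a single SeV of $\cM_v$ in all epochs attached to $v$.}

\subsection{Building the Plan in Stages}
There are $J-1$ stages. We may realize the tickets as $\xi_n=(J-1)\min_i\xi_n^{(i)}$, where the $\xi_n^{(i)}$, $1\le i\le J-1$, are independent $\mathrm{Exp}(1)$ variables. Stage $i$ uses $\xi^{(i)}$ and fresh coins for Lemma \ref{lempick}. It adds some tracks, each with a set of periods in which it may be used. Before stage 1 there is only a dummy track, which may always be used and has delay $1$ per period.

Consider stage $i$. Let $\cE_t'$ be generated by $\cE_t$ and the random variables of the earlier stages. These variables are independent of the environment, so validity also holds given $\cE'_t$. The construction will ensure that $\cE'_t$ determines which tracks of the earlier stages may be used in period $t$.

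Let $C_t$ be the least value of
\[
\text{delay}+\gamma\times\text{number of track changes}
\]
over the assignments of earlier tracks to the unskipped periods up to $t$. Then $C_t$ is $\cE'_t$-measurable and nondecreasing, with $C_0=0$ and $C_T\le T$. Put $\Delta=\E[C_T-\OPT]$. We show that the stage removes a fixed fraction of $\Delta$, up to an additive error.

The weights $\omega_t(n)$ lie in $[1/N,2]$. This range is covered by at most $\ell$ intervals $(\rho/2,\rho]$, with $\rho=2,1,1/2,\dots$. Given $(v,\rho)$, call an unskipped period $t$ \emph{admissible} for $n$ if $c(t)\in v$, $n\in\cN(t)$ and $\omega_t(n)\in(\rho/2,\rho]$. Define
\begin{equation}\label{eqA}
A^{v,\rho}_t(n)=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big[\sum_{s\in I}\big(C_s-C_{s-1}-d(s,n)\big)-2\gamma\Big].
\end{equation}
The maximum is over all families $\mathcal I$, possibly empty, of disjoint intervals of admissible periods up to $t$. This process is adapted to $(\cE_t')$, is nondecreasing, lies in $[0,T]$, and increases only in admissible periods.

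Apply the previous subsection to a ranking that attains $\OPT$, and group its epochs by $(v,\rho)$. This is possible because $\omega_t$ is constant on epochs. There are at most $2N$ epochs, so
\[
C_T-\OPT\le4\gamma N+\sum_{v,\rho}\max_{n\in\cM_v}A_T^{v,\rho}(n),
\]
where an empty maximum is zero. Outside $\cG$ we use $C_T-\OPT\le T$ instead. Therefore
\begin{equation}\label{eqgap}
\Delta\le4\gamma N+1+\sum_{v,\rho}\E\Big[\mathbf 1_{\cG}\max_{n\in\cM_v}A^{v,\rho}_T(n)\Big].
\end{equation}

\subsection{Replacing True Departures by Tickets}
Fix $(v,\rho)$ and omit these superscripts. Put $w=2\Gamma|v|\rho$ and $\cM'=\{n:\xi_n^{(i)}\le w\}$. We claim that
\begin{equation}\label{eqdec}
\E\Big[\mathbf 1_{\cG}\max_{n\in\cM_v}A_T(n)\Big]\le4\,\E\Big[\max_{n\in\cM'}A_T(n)\Big].
\end{equation}

Whenever $t$ is admissible for $n$, we have
\begin{equation}\label{eqw}
\Prb(\cG,\ n\in\cM_v\mid\cE'_t)\le w.
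\end{equation}
Indeed, if $o_t(n)\le2|v|$, then $\rho\ge1/(2|v|)$ and $w\ge1$. Otherwise \eqref{eqalt} and validity bound the probability by $2\Gamma|v|\nu_t(n)\le w$.

Fix $\theta\ge0$, and let $Z=|\{n:A_T(n)>\theta\}|$. List these SeVs in the order in which they first exceed $\theta$, with ties broken by index. The statement that $n$ is $j$th on the list and first exceeds $\theta$ at time $t$ is decided by $\cE'_t$, and it implies that $t$ is admissible for $n$. Summing \eqref{eqw} over $t$ and $n$ gives
\[
\Prb(\cG,\ Z\ge j,\ \text{the $j$th listed SeV is in }\cM_v)\le w\,\Prb(Z\ge j).
\]
With $j_0=\lfloor1/w\rfloor$, it follows that
\[
\Prb\Big(\cG,\ \max_{n\in\cM_v}A_T(n)>\theta\Big)\le w\,\E\min\{Z,j_0\}+\Prb(Z>j_0)\le2\,\E\min\{1,wZ\}.
\]
On the other hand, $\xi^{(i)}$ is independent of $A_T$, so
\[
\Prb\Big(\max_{n\in\cM'}A_T(n)>\theta\Big)=\E\big[1-e^{-wZ}\big]\ge\tfrac12\,\E\min\{1,wZ\}.
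\]
Integrating over $\theta$ proves \eqref{eqdec}.

\subsection{Progress in One Stage}
By \eqref{eqgap} and \eqref{eqdec}, there are a deterministic node size and a deterministic $\rho$ such that, summing over the nodes of this size,
\[
\sum_v\E\max_{n\in\cM'}A_T^{v,\rho}(n)\ge\frac{\Delta-4\gamma N-1}{4\ell^2}.
\]
For each of these nodes, run the rule of Lemma \ref{lempick} on the sequences $A_t^{v,\rho}(n)\mathbf 1\{n\in\cM'\}$. If it picks $n$ at time $s$, add a track with SeV $n$, interval $\{t:c(t)\in v\}$ and fee $16J\ell^2\Gamma|v|$. The track may be used in the periods $t\ge s$ that are admissible for $n$. The rule is online, so the measurability required by later stages holds. A choice made in hindsight could leak future departures into $C_t$ and invalidate \eqref{eqdec}.

Take a family that attains $A_T^{v,\rho}(n)$ and cut it at $s$. The cut splits at most one interval, and the part before $s$ has value at most $A_{s-1}^{v,\rho}(n)$ in \eqref{eqA}. So the part from $s$ on has value at least $A_T^{v,\rho}(n)-A_{s-1}^{v,\rho}(n)-2\gamma$. Assign the new track to the intervals of this part, and do so for all the nodes. All these intervals are disjoint.

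Fill each remaining gap $(t',t]$ with the tail of an assignment that attains $C_t$. The head of that assignment costs at least $C_{t'}$, so its tail costs at most $C_t-C_{t'}$. Each inserted interval causes at most two further track changes, and \eqref{eqA} already charges for them. The new optimum $C_T'$ thus satisfies
\[
C'_T\le C_T-\sum\big(A_T^{v,\rho}(n)-A_{s-1}^{v,\rho}(n)-2\gamma\big),
\]
where the sum is over the at most $2N$ nodes with a pick. By Lemma \ref{lempick}, $\Delta'=\E[C_T'-\OPT]$ obeys
\[
\Delta'\le\Delta-\frac1{8\ell^4}\Big(\frac{\Delta-4\gamma N-1}{4\ell^2}-2N\Big)+4\gamma N\le\Big(1-\frac1{32\ell^6}\Big)\Delta+5\gamma N.
\]
Initially $\Delta\le T$. After $J-1=32\ell^7$ stages, it is at most $Te^{-\ell}+160\gamma\ell^6N\le1+160\gamma\ell^6N$.

\subsection{The Final Plan}
Take an optimal assignment after the last stage. In each epoch, replace the dummy by a track that spans this epoch, has fee $\ell$, and uses the first SeV of the guessed order. This does not increase the delay, and it adds at most $2N$ track changes. The bound on $\E[D+\gamma S]$ follows.

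Every period lies in at most $J$ track intervals. Each stage has total fee at most $32J\ell^2\Gamma N$, and so do the replacement tracks. This gives the bound on $Q$.

It remains to check the priors. The $j$th SeV of the guessed order has $\pi_t\ge1/(j\ell)$, which settles the replacement tracks. Suppose that a track of stage $i$, with node $v$ and SeV $n$, is used at time $t$. Then $\xi_n^{(i)}\le2\Gamma|v|\rho$ and $\omega_t(n)>\rho/2$, so
\[
\xi_n/\omega_t(n)\le z:=4J\Gamma|v|.
\]
Given the environment, the number of candidates $n'$ with $\xi_{n'}/\omega_t(n')\le z$ has mean at most $z\sum_{n'}\omega_t(n')\le z\ell$. By \eqref{eqch}, with probability at least $1-1/T$ this number is at most $4z\ell$ for all $T$ periods and all of the at most $2N$ node sizes. In that case $\pi_t(n)\ge1/(4z\ell^2)$, which is the reciprocal of the fee. The plan is then affordable, and Lemma \ref{lemghost} is proved.

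\section{Proof of Lemma \ref{lemiid}}
Replace $Y_n$ by $\min\{\lceil Y_n\rceil,T+1\}$ minus the uniform variable of Section \ref{guess}. This changes no candidate set and no delay up to time $T$. The new durations are i.i.d.\ with a continuous distribution function, and they are the ones that the TaV records. Write $Y$ for a generic duration. Let $\cE_t$ be generated by the seed and the events up to time $t$. Given $\cE_t$, the durations of the candidates are independent, each conditioned to exceed the candidate's age.

Fix a period $t$, and use the notation $k$, $\alpha_j$, $j'$ and $\hat F_j$ of Section \ref{guess}. Put
\[
F_j(z)=\Prb(Y\le\alpha_j+z\mid Y>\alpha_j),\qquad F_j^-(z)=F_j\big(\min\{z,\alpha_{j'}-\alpha_j\}\big).
\]

\emph{Step 1: The donors estimate $F_j^-$.} Extend $(Y_n)$ to an infinite i.i.d.\ sequence. Fix an integer age $0\le\alpha<T$ with $\Prb(Y>\alpha)>0$, and a sample size $b\le N$. The first $b$ durations that exceed $\alpha$ are i.i.d.\ from the conditional law. Let $F$ and $\hat F$ be their true and empirical distribution functions. Apply \eqref{eqch} at the $b$ quantiles of order $i/b$, and use monotonicity between them. This gives $F\le2\hat F+5\ell/b$ and $\hat F\le2F+5\ell/b$ everywhere. A union bound over $\alpha$ and $b$ shows that, except with probability $1/(8T)$,
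\begin{equation}\label{eqest}
F_j^-(z)\le2\hat F_j(z)+\frac{10\ell}j,\qquad \hat F_j(z)\le2F_j^-(z)+\frac{10\ell}j
\end{equation}
for all $t$, $j$ and $z$.

\emph{Step 2: A horizon for $r$ departures.} Let $r\le2N$ be a power of two. If $k\le6r\ell$, then $g_{r,j}\ge1$ for all $j$, and \eqref{eqvalid} below is trivial. Otherwise, by continuity, there is a least $z^*$ with $\sum_jF_j(z^*)=6r\ell$. By \eqref{eqch}, at least $r$ of the candidates leave by time $t+z^*$, except with probability $1/(16N^2T^2)$. Let $\cG$ be the set of outcomes on which this holds for all such $t$ and $r$, and on which \eqref{eqest} holds. Then $\Prb(\cG)\ge1-1/T$.

\emph{Step 3: The ages not covered by the donors.} We claim that
\begin{equation}\label{equn}
F_j(z^*)\le F_j^-(z^*)+12r\ell/j.
\end{equation}
This is clear if $\alpha_j+z^*\le\alpha_{j'}$. Otherwise let $p=\Prb(Y\le\alpha_j+z^*\mid Y>\alpha_{j'})$, so that $F_j(z^*)\le F_j^-(z^*)+p$. For $j'\le i\le j$ we have $\alpha_j\le\alpha_i\le\alpha_{j'}$, and hence
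\[
1-F_i(z^*)=\frac{\Prb(Y>\alpha_i+z^*)}{\Prb(Y>\alpha_i)}\le\frac{\Prb(Y>\alpha_j+z^*)}{\Prb(Y>\alpha_{j'})}=1-p.
\]
There are at least $j/2$ such indices $i$. So $pj/2\le6r\ell$, which proves \eqref{equn}.

\emph{Step 4: Validity.} On $\cG$, \eqref{eqest} gives $\sum_j\hat F_j(z^*)\le12r\ell+10\ell^2\le22r\ell^2$. So $z^*$ is feasible in \eqref{eqg}, and \eqref{eqest} and \eqref{equn} give $F_j(z^*)\le g_{r,j}$. Both sides of this inequality are $\cE_t$-measurable.

Let $t$ be the first period of an epoch, and let $s\ge t$ be in the same epoch. On $\cG$, if the departure of candidate $j$ is among the next $r$ events after time $s$, then it leaves by time $t+z^*$. Given $\cE_s$, the latter has probability at most $F_j(z^*)$, since survival until $s$ can only lower it. Hence
\begin{equation}\label{eqvalid}
\Prb\big(\cG,\ \text{the departure of $j$ is among the next $r$ events after time $s$}\mid\cE_s\big)\le g_{r,j}.
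\end{equation}

The $\hat F_j$ are nondecreasing and take finitely many values, so one $z$ attains all the maxima in \eqref{eqg}. Therefore $\sum_jg_{r,j}\le66r\ell^2$. There are at most $\ell$ values of $r$, so $g_{r,j}\le66\ell^3r\,\nu_t(j)$. An arbitrary $r\le N$ can be rounded up to a power of two at the cost of a factor two. For $r>N$, we have $132\ell^3r\,\nu_t(j)\ge Ng_{1,j}\ge1$. This proves Lemma \ref{lemiid}.

\section{Proof of Theorem \ref{thlow}}
We use the change-of-measure argument of \cite{auer}, together with the device of removing the best arm after each segment, as in \cite{dying}.

Fix integers $k\ge2$ and $B\ge1$. If $kB\ge T$, put $z_t=1$. Otherwise put $z_t=\min\{1,x_t/\lambda\}$, with $\lambda$ chosen so that $\sum_tz_t^2=kB$. In both cases
\[
\sum_tx_tz_t\ge\Psi(kB)/2.
\]
In the first case this follows from $\Psi(kB)\le\sum_tx_t$. In the second it follows from $\sum_tx_tz_t=\sum_t\min\{x_t,x_t^2/\lambda\}\ge\lambda kB$.

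Split the periods into segments, closing a segment as soon as its sum of $z_t^2$ reaches $k$. There are at most $B$ segments, each with sum at most $2k$. Consider $k$ groups of SeVs, where the SeVs of one group share their bit delay. In each segment, an independent uniformly random group is \emph{good}. The bit delays of the groups are independent Bernoulli variables. Their mean is $1/2-z_t/8$ for the good group and $1/2$ for the others.

Condition on the history before a segment. Let $\Prb_i$ be the law of the observations in the segment when group $i$ is good, and $\Prb_0$ the law when no group is. For $\epsilon\le1/4$, the Bernoulli divergence satisfies $\mathrm{KL}(1/2\,\|\,1/2-\epsilon)\le4\epsilon^2$. The chain rule therefore gives
\[
\frac1k\sum_i\mathrm{KL}(\Prb_0\|\Prb_i)\le\frac4k\cdot\frac{2k}{64}=\frac18.
\]
By Pinsker's and Jensen's inequalities, in each period the algorithm chooses the good group with probability at most $1/k+1/4\le3/4$. Its expected delay thus exceeds that of the good groups by at least $\sum_tx_tz_t/32\ge\Psi(kB)/64$.

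For part (1), take $k=N$ and $B=1$, with $N$ single SeVs that are always present. A ranking can put the good SeV first.

For part (2), take $k=\Gamma$ groups of size $K/\Gamma$, and $B=\lceil N/2\rceil$. After each segment, a uniformly random SeV of the good group leaves. A new SeV takes its place if another segment follows. Each SeV is the one to leave with conditional probability at most $\Gamma/K$, and at most $K+B-1\le N$ SeVs appear. The ranking by order of departure uses an SeV of the good group in every segment. Hence $R_T\ge\Psi(\Gamma B)/64\ge\Psi(\Gamma N)/128$, which proves Theorem \ref{thlow}.

\end{document}
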